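\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\gr}{gr}
\allowdisplaybreaks

\begin{document}

\title{Private Read-Update-Write of Quantum Submodels with One-Round Classical Queries: Asymptotic Capacity and Storage Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private read-update-write (PRUW), a user retrieves one of $M$ submodels from $N$ databases, modifies it, and stores it back, while any $T$ databases learn nothing. We study PRUW when the submodels are unknown quantum states, which cannot be replicated. We assume zero error, databases that follow the protocol, one round of uncharged classical queries, and no prior entanglement between the user and the databases. For every $N>2T$ and unconstrained storage, we determine the optimal reading cost and the optimal total cost as $M\to\infty$, over all quantum codes and operations. For odd $N$, the total cost is $\frac{4N}{N-2T+1}$ qubits per submodel qubit, and the retrieval capacity is $\frac{N-2T+1}{2N}$. For even $N$, there is an unavoidable parity loss, which we determine exactly. For arbitrary heterogeneous storage constraints, we find the optimal total cost up to an additive term that is bounded in $M$. In particular, the cost is bounded if and only if the storage outside the $2T$ largest databases is at least the size of the model. Finally, for $T=1$ and total storage $p$ times the model size, stabilizer schemes have an asymptotic total cost of at least $\frac{4p}{p-1}$. We attain this value for all storage constraints that meet an integrality condition.
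\end{abstract}

\section{Introduction}

A user in federated submodel learning works on one part of a large model, and both the choice of that part and the change made to it expose the user's data. Private read-update-write (PRUW) hides both by distributing the model over several databases \cite{JJ,VU1}. Its reading phase is a form of private information retrieval (PIR) \cite{SJ1,SJ2}.

Vithana and Ulukus \cite{VU} study PRUW when each database has its own storage limit. They divide the model into parts and store each part at $r$ databases, using the cross subspace alignment scheme of Jia and Jafar \cite{JJ,JSJ} with a coding parameter $K$. The total cost of a part is $\frac{4r}{r-K-1}$ for one parity of $r-K$, and is larger for the other. These are achievability results, and they raise three questions. Is the factor of four necessary? Is the loss due to parity real? How does the best possible cost depend on the storage constraints?

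In this work, we take up these questions for submodels that are unknown quantum states. The two main features of \cite{VU} are forced in this setting. A quantum submodel cannot be copied, so redundancy must come from coding. Reading a submodel removes it from the storage, so it must be written back.

Most work on quantum PIR concerns classical messages with quantum answers \cite{SH1,Nsum,LJ}. Quantum messages were introduced by Song and Hayashi \cite{SH2}, who showed that with one server holding one copy of each message, and no prior entanglement with the user, it is optimal to download everything. The two-server protocols of \cite{SH2,HS} assume that the servers know classical descriptions of the states. Liu, Hann and Jiang \cite{LHJ} propose private access to secret shares of quantum states held at several data centers. To our knowledge, the optimal cost of privately accessing unknown states stored at several databases has not been determined.

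We work with zero error, one round of classical queries, and databases that follow the protocol. In this model, we prove the following.
\begin{enumerate}
\item With unconstrained storage and $N>2T$, we find the exact optimal reading and total costs as $M\to\infty$. Both the factor of four and a parity loss are unavoidable. The converse covers arbitrary quantum operations, joint coding of submodels, entanglement among the databases, and storage that changes form over time.
\item For every storage profile, we find the optimal total cost up to an additive $O(1)$, with the same generality. This identifies exactly the profiles for which the cost is bounded in $M$.
\item For $T=1$, we prove a lower bound for stabilizer schemes that depends only on the total storage. We attain it under an integrality condition, which allows unequal databases.
\end{enumerate}

The scheme views the storage of \cite{JJ,VU} as a quantum polynomial code \cite{AB,CGL}. A private read then supplies the logical phase operators of the required submodel, and a private write supplies its logical shift operators. Together, they define a small subsystem at each database, which is lent to the user. A reusable entangled state, constructed as in the $N$-sum box \cite{SH1,Nsum}, brings this subsystem to its minimum size. The main converse uses the induction over messages of \cite{SJ1,SJ2}, and conditions on the storage of subsets of databases as in \cite{GZT}. Its new ingredients are a pairing of complementary subsets through the no-cloning principle, and an entanglement balance that accounts for the writing phase.

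\section{Problem Formulation}\label{sec:model}

The model consists of $M$ submodels $W_1,\dots,W_M$ of $L$ qubits each. Its state is arbitrary and unknown, and may be entangled with outside systems. An encoding channel distributes the model to $N$ databases. Database $n$ holds a system $S_n$ of $s_n$ qubits, which includes any entanglement or randomness that it shares with the others. The databases do not communicate. Users arrive one at a time, and share no entanglement or randomness with the databases in advance. The session of a user with index $\theta$ has two phases. All operations may depend on the session number $t$.

\emph{Reading phase:} The user draws classical queries $Q=(Q_1,\dots,Q_N)$ using $\theta$ and fresh randomness. Database $n$ applies a channel determined by $Q_n$ to its storage, sends one part $A_n$ of the output, and keeps the rest. From the answers, the user produces an $L$-qubit system $\hat W$ and a private memory.

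\emph{Writing phase:} The user applies an arbitrary update to $\hat W$, possibly jointly with systems of its own. It then produces $U_1,\dots,U_N$ from $\hat W$ and its memory. Database $n$ forms its new storage from $Q_n$, $U_n$ and the part that it kept.

\emph{Correctness:} For all indices, queries and updates, the outcome must be the same as if each user had received $W_\theta$ itself as $\hat W$, and had put it back after the update.

\emph{Privacy:} Fix $1\le T<N$. The databases follow the protocol. Consider any set of at most $T$ databases, at any stage. The joint state of the systems that they hold and all the queries that they have received must not depend on the indices, the updates, or the initial state of the model.

The sizes of $A_n$ and $U_n$ are determined by $t$ and $Q_n$, and classical bits in them are counted as qubits. The reading cost $C_R$ and the writing cost $C_W$ are the upper limits, as $\tau\to\infty$, of the expected numbers of qubits downloaded and uploaded in $\tau$ sessions, divided by $\tau L$. The total cost is $C_T=C_R+C_W$. As in \cite{VU}, the queries are not charged, and the scheme may choose $L$. In our schemes, one query serves any number of subpackets, so its relative size vanishes for large $L$.

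A family of schemes, one for each $M$, has \emph{storage profile} $\mu$ if
\[
s_n\le(\mu(n)M+c_0)L,\qquad n\in[N],
\]
for a constant $c_0$ that does not depend on $M$. Here $[N]=\{1,\dots,N\}$. We order the databases so that $\mu(1)\ge\dots\ge\mu(N)\ge0$, and let $p=\sum_n\mu(n)$.

\section{Main Result}

All statements refer to the model of Section~\ref{sec:model}. For integers $K\ge1$ and $r\ge K+2T$, define
\begin{equation}\label{eq:C}
C(K,r)=r\Big(\frac1a+\frac1b\Big),\quad
a=\Big\lfloor\frac{r-K-2T+2}{2}\Big\rfloor,\quad
b=\Big\lceil\frac{r-K-2T+2}{2}\Big\rceil .
\end{equation}

\begin{theorem}\label{thm:cap}
Let $N>2T$ and $C^*=C(1,N)$. Every scheme, with any amount of storage, satisfies
\begin{equation}\label{eq:cap}
\min\{C_T,\,2C_R\}\ \ge\ \Big(\frac1{C^*}+\frac1{2M}\Big)^{-1}.
\end{equation}
For every $M$, there is a scheme with $s_n\le(M+1)L$ and $C_R=C_W=C^*/2$. Hence, as $M\to\infty$, the optimal total cost tends to
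\[
C^*=\begin{cases}
\dfrac{4N}{N-2T+1}, & N\text{ odd},\\[3mm]
\dfrac{4N(N-2T+1)}{(N-2T)(N-2T+2)}, & N\text{ even}.
\end{cases}
\]
\end{theorem}

\begin{remark}
The bound on $C_R$ is proved from a single reading phase, and uses only the privacy of the queries. Thus, the asymptotic capacity of $T$-private retrieval of unknown quantum states with one-round classical queries is $2/C^*$, which is always below $\frac12$. For classical messages, the asymptotic capacity is $1-\frac TN$ with classical answers \cite{SJ2}, and the rate $\min\{1,2(1-\frac TN)\}$ is achievable with quantum answers \cite{SH1}.
\end{remark}

\begin{remark}
For $T=1$ and even $N$, we get $C^*=\frac{4(N-1)}{N-2}$, which is also the optimal cost with $N-1$ databases. Adding one database to an odd number of non-colluding databases therefore gives no asymptotic gain.
\end{remark}

For arbitrary storage constraints, let $\Lambda(\mu)$ be the minimum of $\sum_n y_n$ over all $y$ with $0\le y_n\le\mu(n)$ such that
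\begin{equation}\label{eq:LP}
\sum_{n\in\cT}y_n+\sum_{n\notin\cT\cup\cT'}\mu(n)\ge1
\quad\text{for all disjoint }\cT,\cT'\subseteq[N]\text{ of size at most }T.
\end{equation}

\begin{theorem}\label{thm:thr}
A family of schemes with storage profile $\mu$ exists if and only if $\sum_{n>T}\mu(n)\ge1$. In that case, every such family has $C_T\ge2\Lambda(\mu)M-O(1)$, and some family has $C_T\le2\Lambda(\mu)M+O(1)$. In particular, a total cost that is bounded in $M$ is achievable if and only if
\[
\sum_{n>2T}\mu(n)\ge1 .
\]
\end{theorem}

\begin{remark}
For $N>2T$ and a homogeneous constraint $\mu\ge\frac1{N-T}$, symmetry gives $\Lambda=\frac NT\max\{0,\,1-(N-2T)\mu\}$. The cost is linear in $M$ below $\mu=\frac1{N-2T}$, and is bounded from that point on.
\end{remark}

The next two theorems concern the value of the cost when it is bounded.

\begin{theorem}\label{thm:ach}
Let $K$ be a positive integer with $K\mu(1)\le1$, and let $r=\lfloor Kp\rfloor$ and $\epsilon=Kp-r$. If $r\ge K+2T$, there is a family of schemes with storage profile $\mu$ and $C_R=C_W$, whose total cost tends to
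\[
(1-\epsilon)\,C(K,r)+\epsilon\,C(K,r+1).
\]
\end{theorem}

We call a scheme a \emph{stabilizer scheme} if it has two properties. First, between sessions, the storage is the encoding of the current model by a fixed Clifford isometry. This may combine different submodels and include auxiliary entanglement. Second, each database answers by appending qubits in the state $|0\rangle$, applying a Clifford unitary determined by its query, and sending some of the qubits. The schemes that prove Theorems~\ref{thm:cap} and~\ref{thm:ach} are of this kind.

\begin{theorem}\label{thm:stab}
Let $T=1$ and $p>1$. Every family of stabilizer schemes with storage profile $\mu$ satisfies
\[
\liminf_{M\to\infty}\ \min\{C_T,\,2C_R\}\ \ge\ \frac{4p}{p-1}.
\]
This bound is attained whenever $K(p-1)$ is an even integer for some positive integer $K\le1/\mu(1)$.
\end{theorem}

\begin{remark}
Under the last condition, the optimal cost of stabilizer schemes depends only on the total storage. Without it, the cost in Theorem~\ref{thm:ach} with $K=\lfloor1/\mu(1)\rfloor$ still tends to $\frac{4p}{p-1}$ as $\mu(1)\to0$ with $p$ fixed.
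\end{remark}

\section{Proposed Scheme}

We first describe the scheme for a single code, and then place such codes in databases of unequal sizes.

We group qubits into qudits of dimension $q$, a power of two. On $k$ qudits, let $X(x)|j\rangle=|j+x\rangle$ and $Z(z)|j\rangle=(-1)^{\operatorname{tr}(z\cdot j)}|j\rangle$, where $x,z,j\in\F_q^k$. The Pauli operator $X(x)Z(z)$ has the \emph{label} $(x,z)$. Labels carry the symplectic form $\omega((x,z),(x',z'))=x\cdot z'-z\cdot x'$. We use two standard facts \cite{Got,KKKS}.
\begin{itemize}
\item[(F1)] If $\omega$ vanishes on a subspace of labels of dimension $c$, the corresponding operators commute, and each of their joint eigenspaces is a stabilizer code of $k-c$ qudits. In particular, it contains a stabilizer state.
\item[(F2)] If $\omega$ is nondegenerate on a subspace of dimension $c$, a Clifford unitary maps the corresponding operators onto the Pauli operators of $c/2$ of the qudits, up to phases.
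\end{itemize}

\subsection{General PRUW Scheme}

This subsection proves the following lemma. The case $K=1$, $r=N$ is the achievability part of Theorem~\ref{thm:cap}.

\begin{lemma}\label{lem:fast}
For $r\ge K+2T$ and every $M$, there is a stabilizer scheme on $r$ databases with $s_n\le(M/K+1)L$ and $C_R=C_W=C(K,r)/2$.
\end{lemma}

Take $a$ and $b$ from \eqref{eq:C}, so that
\begin{equation}\label{eq:par}
a+b+K+2T-2=r,\qquad 1\le a\le b,\qquad 2b\le r .
\end{equation}
A subpacket has $L_0=2abK$ qudits of each submodel. Partition $[L_0]$ in three ways: into \emph{stripes} of size $K$, into \emph{shift groups} of size $b$, and into \emph{phase groups} of size $a$. The total number of groups, $c=L_0/a+L_0/b$, is even. Choose distinct $\alpha_1,\dots,\alpha_r,f_1,\dots,f_{L_0}$ in a field $\F_{q_0}$ of characteristic two. Let $\F_q=\F_{q_0}(\lambda)$, where $\lambda$ has degree greater than $c$ over $\F_{q_0}$. With $v_n=\prod_{n'\ne n}(\alpha_n-\alpha_{n'})^{-1}$, Lagrange interpolation gives
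\begin{equation}\label{eq:lag}
\sum_n v_nh(\alpha_n)=0\ \text{ if }\deg h\le r-2,\qquad
\sum_n\frac{v_n}{f_\ell-\alpha_n}=\prod_n\frac1{f_\ell-\alpha_n}\ne0 .
\end{equation}

\emph{Storage:} Stripe $\sigma$ of submodel $m$ is stored in a block of $r$ qudits, one at each database. Let $\pi_\sigma(x)=\prod_{\ell\in\sigma}(x-f_\ell)$. Consider the functions
\begin{equation}\label{eq:FG}
F(x)=\sum_{\ell\in\sigma}\frac{\xi_\ell}{x-f_\ell}+F_0(x),\qquad
G(x)=\sum_{\ell\in\sigma}\frac{\zeta_\ell}{x-f_\ell}+G_0(x),
\end{equation}
where $F_0$ and $G_0$ are polynomials of degrees at most $b+T-2$ and $a+T-2$, respectively. Define two operators on the block by
\[
X[F]=X\big((F(\alpha_n))_n\big),\qquad
Z[G]=Z\big((v_n\pi_\sigma(\alpha_n)G(\alpha_n))_n\big).
\]
The function $\pi_\sigma FG$ equals $\sum_{\ell\in\sigma}\pi'_\sigma(f_\ell)\xi_\ell\zeta_\ell/(x-f_\ell)$ plus a polynomial, whose degree is at most $r-2$ by \eqref{eq:par}. Hence, \eqref{eq:lag} gives nonzero constants $\kappa_\ell$ such that
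\[
\sum_n v_n\pi_\sigma(\alpha_n)F(\alpha_n)G(\alpha_n)=\sum_{\ell\in\sigma}\kappa_\ell\,\xi_\ell\zeta_\ell .
\]
It follows that the operators $X[F_0]$ and $Z[G_0]$ commute. Their labels span a space of dimension $a+b+2T-2=r-K$, so they stabilize a code of $K$ qudits. We store the stripe in this code, in such a way that $X[F]$ and $Z[G]$ act on the stored qudits as $X((\xi_\ell)_\ell)$ and $Z((\kappa_\ell\zeta_\ell)_\ell)$.

Each database also holds $c/2$ auxiliary qudits. To define their state, let $\mathcal U$ be the space of tuples $u=(u_\gamma)_\gamma$ of polynomials over $\F_q$, one for each group $\gamma$, with $\deg u_\gamma<|\gamma|$. Then $\dim\mathcal U=2L_0$ and $u(\alpha_n)\in\F_q^c$. Pair the $c$ coordinates in any way, and let $\Omega$ be the resulting standard symplectic form on $\F_q^c$. Scaling one coordinate of each pair gives an isomorphism $g_n$ from $\F_q^c$ to the labels of the auxiliary qudits of database $n$, with
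\[
\omega(g_nx,g_nx')=\lambda v_n\Omega(x,x').
\]
Since $2b-2\le r-2$, \eqref{eq:lag} gives $\sum_nv_n\Omega(u(\alpha_n),u'(\alpha_n))=0$ for all $u,u'\in\mathcal U$. By (F1), the operators with labels $(g_nu(\alpha_n))_n$, $u\in\mathcal U$, have a common stabilizer eigenstate $|\Phi\rangle$. This is the state of the auxiliary qudits. It does not depend on the model, the index or the queries. Since $c/2\le L_0$, the storage bound of the lemma holds.

\emph{Reading phase:} For each group $\gamma$, submodel $m$ and stripe $\sigma$, the user forms
\[
Q_{\gamma,m,\sigma}(x)=\mathbf 1_{\{m=\theta\}}\sum_{\ell\in\gamma\cap\sigma}\frac1{x-f_\ell}+\eta_{\gamma,m,\sigma}(x),
\]
where the $\eta_{\gamma,m,\sigma}$ are independent uniform polynomials over $\F_{q_0}$ of degree less than $T$. Database $n$ receives the values of these functions at $\alpha_n$.

The query defines a linear map $e_n$ from $\F_q^c$ to the labels of the coded qudits of database $n$. The unit vector of a shift group $\gamma$ is mapped to the shift by $(Q_{\gamma,m,\sigma}(\alpha_n))_{m,\sigma}$. The unit vector of a phase group $\gamma$ is mapped to the phase $(v_n\pi_\sigma(\alpha_n)Q_{\gamma,m,\sigma}(\alpha_n))_{m,\sigma}$.

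For $u\in\mathcal U$, consider the operator with label $(e_nu(\alpha_n))_n$. On block $(m,\sigma)$ it equals $X[F]Z[G]$, where $F$ is the sum of $u_\gamma Q_{\gamma,m,\sigma}$ over the shift groups, and $G$ is the same sum over the phase groups. These functions have the form \eqref{eq:FG}. They have no poles if $m\ne\theta$. If $m=\theta$, then $\xi_\ell$ and $\zeta_\ell$ are the values $u_\gamma(f_\ell)$ for the shift group and the phase group that contain $\ell$. By interpolation, these operators act as all the Pauli operators of $W_\theta$ as $u$ ranges over $\mathcal U$, and they act trivially on the other submodels.

Now let $h_n=(e_n,g_n)$. The form $\omega(h_nx,h_nx')$ has the matrix $P_n+\lambda v_n\Omega$, where $P_n$ has entries in $\F_{q_0}$. Its determinant is a polynomial of degree exactly $c$ over $\F_{q_0}$, evaluated at $\lambda$. It is therefore nonzero for every query. By (F2), database $n$ can apply a Clifford unitary, determined by its own query, that moves the operators with labels in the image of $h_n$ onto $c/2$ qudits. These qudits form the answer $A_n$.

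Let $O(u)$ be the operator with label $(h_nu(\alpha_n))_n$. The $O(u)$ span a unital $*$-algebra of dimension at most $q^{2L_0}$. They preserve the space of code states tensored with $|\Phi\rangle$, and act on it as the Pauli operators of $W_\theta$, up to phases known to the user. By counting dimensions, restriction to this space is an isomorphism from the algebra onto the full matrix algebra of $W_\theta$. After the Clifford unitaries, the algebra acts only on $A_1\cdots A_r$. It is thus the algebra of a tensor factor $\hat W$ of the answers. Any operation on $\hat W$ has exactly the effect of the same operation on $W_\theta$.

\emph{Writing phase:} The user updates $\hat W$ and returns each $A_n$ as $U_n$. Each database reverses its Clifford unitary. The storage is now the encoding of the updated model, together with the same state $|\Phi\rangle$. In each direction, $rc/2$ qudits are sent per subpacket, so $C_R=C_W=\frac{rc}{2L_0}=\frac12C(K,r)$.

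\emph{Privacy:} The queries of any $T$ databases are uniform for every $\theta$. In \eqref{eq:FG}, $\pi_\sigma F$ and $\pi_\sigma G$ are polynomials of degree less than $r-T$. Hence, $X[F]Z[G]$ acts on more than $T$ qudits unless $F=G=0$. These labels form a space of dimension $r+K$, so they include every Pauli operator that commutes with the stabilizer of the block. Every nonidentity Pauli operator on the coded qudits of $T$ databases thus has zero expectation, and those qudits are maximally mixed for every state of the model. At every stage of a session, the state of the $T$ databases is obtained from this state and their part of $|\Phi\rangle$ by a map determined by their own queries. This completes the proof of Lemma~\ref{lem:fast}.

\subsection{Storage Mechanism}

As in \cite{VU}, we divide every submodel into finitely many parts, and run an independent scheme for each part on a subset of the databases. Storage and costs add, weighted by the fractions. For each $M$, we round the fractions to rational numbers within $O(1/M)$ and take $L$ to be a suitable multiple. The rounding changes each $s_n$ by $O(L)$, which the definition of a storage profile allows.

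\begin{proof}[Proof of Theorem~\ref{thm:ach}]
This is a filling problem of the kind solved in \cite{BAWU,WCJ,VU}, and we use the wrap-around rule of \cite{McN}. Divide $[0,Kp)$ into consecutive half-open intervals $I_n$ of lengths $K\mu(n)\le1$. For $x$ uniform on $[0,1)$, let $\cJ(x)$ be the set of $n$ for which $I_n$ meets $x+\mathbb Z$. This set has $r+1$ elements with probability $\epsilon$, and $r$ elements otherwise. It contains $n$ with probability $K\mu(n)$. For each set $\cJ$, store a fraction $\Pr[\cJ(x)=\cJ]$ of every submodel on $\cJ$, using Lemma~\ref{lem:fast} with parameter $K$. This gives the stated profile and cost.
\end{proof}

For Theorem~\ref{thm:thr}, we also need a scheme that uses less storage and transfers everything.

\begin{lemma}\label{lem:bulk}
For $r>T$, there is a scheme on $r$ databases with $s_n=ML/(r-T)$, in which the whole storage is downloaded and returned in each session.
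\end{lemma}

\begin{proof}
Let $\mathcal C$ be an $[r,r-T]$ Reed--Solomon code over $\F_q$ with $q>r$. By the Cauchy--Binet formula, the Gram determinant of the form $\sum_nw_nx_nx'_n$ on $\mathcal C$ is a nonzero multilinear polynomial in $w$. We may therefore choose nonzero $w_n$ that make this form nondegenerate. The labels $(x,(w_nx'_n)_n)$ with $x,x'\in\mathcal C$ then define a subsystem of $r-T$ qudits by (F2). Store $r-T$ qudits of the model in this subsystem, and let the remaining $T$ qudits be maximally mixed. A Pauli operator whose label is not of the above form has zero expectation, and every nonzero label of that form involves more than $T$ databases. Thus, any $T$ databases are maximally mixed. The user downloads all blocks, acts on the qudits of $W_\theta$, and returns all blocks.
\end{proof}

\begin{lemma}\label{lem:sort}
If \eqref{eq:LP} is feasible, it has an optimal solution for which both $y_n$ and $z_n=\mu(n)-y_n$ are nonincreasing in $n$.
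\end{lemma}

The proof is in Appendix~\ref{app:sort}.

\begin{proof}[Proof of achievability in Theorem~\ref{thm:thr}]
If $\sum_{n>T}\mu(n)\ge1$, then $y=\mu$ is feasible. Take $y$ and $z$ from Lemma~\ref{lem:sort}, and set $y_{N+1}=z_{N+1}=0$. On databases $1,\dots,r$, store
\begin{itemize}
\item a fraction $(r-T)(y_r-y_{r+1})$ by Lemma~\ref{lem:bulk}, for each $T<r\le N$;
\item a fraction $(r-2T)(z_r-z_{r+1})$ by Lemma~\ref{lem:fast} with $K=r-2T$, for each $2T<r\le N$.
\end{itemize}
Database $n$ uses at most $y_n$ for the first kind and at most $z_n$ for the second. The fractions add up to $\sum_{n>T}y_n+\sum_{n>2T}z_n$. This is at least one, by \eqref{eq:LP} with $\cT'=[T]$ and $\cT=\{T+1,\dots,2T\}\cap[N]$. Scale the fractions down so that they add up to one. The first kind costs at most $2M\sum_ny_n$. The second costs at most $2N$, since $C(r-2T,r)=2r$. Rounding adds $O(1)$.
\end{proof}

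\subsection{Example}

Consider the example of \cite{VU}, with $T=1$, five databases with $\mu(n)=0.37$ and seven with $\mu(n)=0.35$. Here $p=4.3$. With $K=2$, we get $r=8$ and $\epsilon=0.6$, and Theorem~\ref{thm:ach} gives the total cost
\[
0.4\cdot\tfrac{16}{3}+0.6\cdot\tfrac{21}{4}\approx5.28 .
\]
The asymptotic lower bounds are $\frac{4p}{p-1}\approx5.21$ for stabilizer schemes, and $C^*=4.4$ for all schemes.

\section{Converse Proofs}

We use standard properties of the von Neumann entropy \cite{Wil}: strong subadditivity, data processing, concavity of conditional entropy, the bound $I(B;B'|B'')\le2\log\dim B$, and weak monotonicity in the form
\begin{equation}\label{eq:wm}
I(R;B)+I(R;B')\le2H(R)\quad\text{for disjoint systems }R,B,B'.
\end{equation}

Let each $W_m$ start maximally entangled with a reference $R_m$. Write $R=R_1\cdots R_M$ and $R_{\le k}=R_1\cdots R_k$. Consider session $t$, after users who have all chosen index $1$ and the identity update. Its state is averaged over the earlier queries. An entropy that involves answers is evaluated for fixed current queries, and is then averaged over them. If $S_n$ appears in an expression, database $n$ has not yet acted.

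The reference $R$ is maximally mixed. Since the user in session $t$ may choose any index, correctness gives
\begin{equation}\label{eq:dec}
I(R_\theta;A_{[N]})=2L\quad\text{for every $\theta$ and every query that can occur with $\theta$.}
\end{equation}
Define
\[
d_n=I(A_n;RS_{[N]\setminus\{n\}}),\qquad d=\sum_nd_n .
\]
We use two observations repeatedly.
\begin{itemize}
\item[(O1)] An entropy that involves at most $T$ answers has the same average under the query distribution of every index. This follows from privacy, since the queries are independent of the stored state.
\item[(O2)] If $B$ and $B'$ consist of references and of storage or answers of databases other than $n$, then $I(A_n;B|B')\le I(A_n;BB')\le d_n$.
\end{itemize}

\subsection{From the Reading Phase to the Total Cost}

\begin{lemma}\label{lem:acc}
If $d\ge DL$ in every session, then $\min\{C_T,2C_R\}\ge D$.
\end{lemma}

\begin{proof}
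The bound on $C_R$ follows from $d_n\le2\Ex\log\dim A_n$.

For $C_T$, replace every channel by an isometry, and let each database keep the environments of its own channels. Conditioned on all queries so far, the global state is then pure. Let $\Sigma_n^{[t]}$ be everything that database $n$ holds before session $t$, and let $O$ be all other systems at that time. Let $\Sigma'_n$ be what the database keeps after answering. Concavity and strong subadditivity give
\[
d_n\le\Ex\big[\log\dim A_n-H(A_n|O)\big]
=\Ex\big[\log\dim A_n+H(\Sigma_n^{[t]})-H(\Sigma'_n)\big],
\]
where the entropies on the right are evaluated for fixed past and current queries, and the equality uses purity. The writing phase maps $\Sigma'_nU_n$ isometrically to $\Sigma_n^{[t+1]}$, so $H(\Sigma_n^{[t+1]})\le H(\Sigma'_n)+\log\dim U_n$. Therefore,
\[
d_n\le\Ex\big[\log\dim A_n+\log\dim U_n+H(\Sigma_n^{[t]})-H(\Sigma_n^{[t+1]})\big].
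\]
When this is summed over $t\le\tau$, the entropy terms add up to at most the initial size of $S_n$. Summing over $n$, dividing by $\tau L$ and letting $\tau\to\infty$ completes the proof.
\end{proof}

\subsection{Unconstrained Storage}

We now prove \eqref{eq:cap}. For $0\le k\le M$ and $0\le j\le N-T$, define
\[
u_k(j)=\operatorname{avg}H(A_n|A_\cT S_\cJ R_{\le k}),\qquad
w_k(j)=\operatorname{avg}H(A_\cT|S_\cJ R_{\le k}),
\]
where the averages are over all disjoint $\{n\}$, $\cT$, $\cJ$ with $|\cT|=T-1$ and $|\cJ|=j$. By (O1), these quantities do not depend on $\theta$. For $0\le j\le N$, let $\varphi(j)$ be the average of $I(R;S_\cJ)$ over the sets of size $j$.

Fix $j\le N-T$ and an ordering of the databases. Let $\cJ$ be the first $j$ databases, let $\cT$ be the next $T-1$, and call the remaining ones $n_j,\dots,n_{N-T}$. Put $\cJ_i=\cJ\cup\{n_j,\dots,n_{i-1}\}$, so that $|\cJ_i|=i$. Since $R_\theta$ is independent of $R_{\le\theta-1}$, \eqref{eq:dec} and data processing give
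\begin{align*}
2L-I(R_\theta;S_\cJ|R_{\le\theta-1})
&\le H(A_{\cJ^c}|S_\cJ R_{\le\theta-1})-H(A_{\cJ^c}|S_\cJ R_{\le\theta})\\
&\le H(A_\cT|S_\cJ R_{\le\theta-1})-H(A_\cT|S_\cJ R_{\le\theta})\\
&\quad+\sum_{i=j}^{N-T}\Big[H(A_{n_i}|A_\cT S_\cJ R_{\le\theta-1})-H(A_{n_i}|A_\cT S_{\cJ_i}R_{\le\theta})\Big].
\end{align*}
In the second step, both entropies are expanded by the chain rule. In the first expansion, the answers $A_{n_j},\dots,A_{n_{i-1}}$ are dropped from the conditioning, which cannot decrease a term. In the second, they are replaced by the storage that produces them, which cannot increase a term.

Every term on the right involves at most $T$ answers. Average over the orderings, sum over $\theta$, and write $u(i)=\sum_{k=0}^{M-1}u_k(i)$. This gives
\[
2ML-\varphi(j)\le w_0(j)-w_M(j)+\sum_{i=j}^{N-T}\big[u(j)-u(i)+u_0(i)-u_M(i)\big].
\]
By (O2) and the chain rule, $u_0(i)-u_M(i)\le d/N$ and $w_0(j)-w_M(j)\le(T-1)d/N$. Hence,
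\begin{equation}\label{eq:level}
2ML-\varphi(j)\le(N-j)\frac dN+\sum_{i=j}^{N-T}\big[u(j)-u(i)\big].
\end{equation}

Let $a$ and $b$ be as in \eqref{eq:C} for $K=1$ and $r=N$. We sum \eqref{eq:level} over $j=T,\dots,N-T$. This range has $N-2T+1=a+b$ elements, and is symmetric under $j\mapsto N-j$. By \eqref{eq:wm}, $\varphi(j)+\varphi(N-j)\le2ML$, so the left sides add up to at least $(a+b)ML$. The first terms on the right add up to $(a+b)d/2$.

For the remaining terms, let $\delta_l=u(l-1)-u(l)$. Strong subadditivity gives $\delta_l\ge0$, and (O2) gives $\sum_{l=1}^{N-T}\delta_l=u(0)-u(N-T)\le Md/N$. Then
\[
\sum_{T\le j\le i\le N-T}\big[u(j)-u(i)\big]
=\sum_{l=T+1}^{N-T}(l-T)(N-T+1-l)\,\delta_l\le ab\,\frac{Md}N,
\]
because two integers with sum $a+b$ have product at most $ab$. This is the step at which parity enters. We conclude that
\[
(a+b)ML\le\frac{(a+b)d}{2}+\frac{abMd}N,
\qquad\text{that is,}\qquad
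\frac Ld\le\frac1{2M}+\frac1{C^*}.
\]
Lemma~\ref{lem:acc} now gives \eqref{eq:cap}, which completes the proof of Theorem~\ref{thm:cap}.

\subsection{Arbitrary Storage Constraints}

The converse of Theorem~\ref{thm:thr} adapts the entropic proof of the quantum Singleton bound; see \cite{GHW}. Let $\cT$ and $\cT'$ be disjoint sets of size at most $T$, and let $\cJ$ be the set of all other databases. By privacy, any value of $Q_\cT$ that can occur does so with every index. Hence, \eqref{eq:dec} gives $I(R_\theta;A_\cT S_{\cT^c})=2L$ for all $\theta$. The references are independent, so
\begin{align}
2ML\le I(R;A_\cT S_{\cT^c})
&=I(R;S_{\cT'})+I(R;S_\cJ|S_{\cT'})+I(R;A_\cT|S_{\cT^c})\nonumber\\
&\le2\sum_{n\in\cJ}s_n+\sum_{n\in\cT}d_n .\label{eq:cut}
\end{align}
Here, $I(R;S_{\cT'})=0$ because the channel from the model to $S_{\cT'}$ is constant. The last term is bounded by the chain rule and (O2).

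Taking $\cT=\emptyset$ and $\cT'=[T]$, and letting $M\to\infty$, shows that $\sum_{n>T}\mu(n)\ge1$ is necessary. Next, put $\mu'(n)=\mu(n)+c_0/M$ and $y_n=\min\{d_n/(2ML),\mu'(n)\}$. Applying \eqref{eq:cut} with $\{n\in\cT:y_n<\mu'(n)\}$ in place of $\cT$ shows that $y$ satisfies \eqref{eq:LP} for $\mu'$. Thus, $d\ge2ML\Lambda(\mu')$. The value of a linear program is Lipschitz in its right-hand side wherever it is finite, so $\Lambda(\mu')\ge\Lambda(\mu)-O(1/M)$. Lemma~\ref{lem:acc} gives the stated lower bound. Finally, $\Lambda(\mu)=0$ exactly when $y=0$ is feasible, that is, when $\sum_{n>2T}\mu(n)\ge1$. This completes the proof of Theorem~\ref{thm:thr}.

\subsection{Stabilizer Schemes}

We first restate the problem in terms of labels over $\F_2$. Let $V_n$ be the label space of $S_n$, and let $V=\bigoplus_nV_n$ and $s=\sum_ns_n$. Let $Z\subseteq V$ be the stabilizer, and let $Y=Z^\perp$ be its symplectic complement. Let $Y_\theta\supseteq Z$ consist of the labels of the logical operators of submodel $\theta$. Then
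\[
\dim V=2s,\qquad \dim Y=s+ML,\qquad \dim Y_\theta/Z=2L,\qquad Y=\sum_\theta Y_\theta .
\]
We may assume that $Z\cap V_n=0$ for all $n$. Otherwise, a local Clifford unitary turns a qubit of $S_n$ into a fixed $|0\rangle$, which can be treated as an appended qubit. This only reduces $s$. Under this assumption, $Y$ projects onto each $V_n$.

Let $E_n\subseteq V_n$ consist of the labels that the unitary of database $n$ maps to operators on $A_n$ alone, after multiplication by some phase operator on the appended qubits. This subspace depends only on $Q_n$. Put $E=\bigoplus_nE_n$.

In a stabilizer state, let $k(B)$ be the dimension of the group of stabilizers supported on a set $B$ of qubits. Then $H(B)=|B|-k(B)$ \cite{FCYBC}, so $I(B;B')=k(BB')-k(B)-k(B')$. The stabilizers of the pure state of $RS_{[N]}$ are indexed by $y\in Y$, and act on $R$ according to the class of $y$ in $Y/Z$. The stabilizers that come only from the appended qubits cancel in the formula. For fixed queries, we therefore get
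\begin{align*}
I(A_n;RS_{[N]\setminus\{n\}})&=\dim\{y\in Y:y_n\in E_n\}-\dim\{y\in Y:y_n=0\}=\dim E_n,\\
I(R_\theta;A_{[N]})&=\dim(Y_\theta\cap E)-\dim(Z\cap E).
\end{align*}
Together with \eqref{eq:dec}, this shows that under the query distribution of index $\theta$,
\begin{equation}\label{eq:lin}
\Ex\dim E=d,\qquad Y_\theta=Z+(Y_\theta\cap E).
\end{equation}
By privacy, the distribution of each $E_n$ does not depend on $\theta$.

\begin{lemma}\label{lem:chain}
Under these conditions, for $M\ge3$,
\[
\frac{4L}{d}+\frac{ML}{s}\le\frac M{M-2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:chain}. Since $s\le(pM+Nc_0)L$, Lemmas~\ref{lem:acc} and~\ref{lem:chain} give the lower bound of Theorem~\ref{thm:stab}. If $K(p-1)$ is even, Theorem~\ref{thm:ach} applies with $r=Kp$, $\epsilon=0$ and $a=b=K(p-1)/2$. Its cost is $\frac{4p}{p-1}$, which completes the proof of Theorem~\ref{thm:stab}.

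\section{Discussion and Conclusions}

We studied PRUW of unknown quantum submodels with one round of classical queries. Access to a quantum submodel requires both a private read and a private write, and the polynomial structure used in \cite{JJ,VU} provides the two together. With unconstrained storage and $N>2T$, the resulting scheme is asymptotically optimal among all schemes in the model. With arbitrary storage constraints, a mixture of this scheme and full transfer is optimal up to a bounded additive term.

When the storage is above the threshold of Theorem~\ref{thm:thr} but limited, we have not determined the optimal constant over all schemes in general. The bound $\frac{4p}{p-1}$ is proved only for stabilizer schemes, and is matched only for $T=1$. Quantum or interactive queries, and databases that deviate from the protocol, are outside our model. The converse proofs rely on the submodels being quantum, and do not bound the cost of classical PRUW.

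\appendix

\section{Proof of Lemma~\ref{lem:sort}}\label{app:sort}

Among the optimal solutions, choose one that minimizes $\sum_n(y_n^2+z_n^2)$. Suppose that $y_i<y_j$ and $z_i>z_j$ for some $i,j$. Move a small amount from $y_j$ to $y_i$. This preserves $\sum_ny_n$ and the bounds $0\le y_n\le\mu(n)$, and strictly decreases the sum of squares.

The left side of \eqref{eq:LP} decreases only if $j\in\cT$ and $i\notin\cT$. For such a constraint, exchange the roles of $i$ and $j$. This gives another constraint, whose left side is smaller by $y_j-y_i$ if $i\in\cT'$, and by $z_i-z_j$ otherwise. The original constraint is therefore slack, and a small enough move is feasible. This is a contradiction, so no such pair exists. Since $y_n+z_n=\mu(n)$ is nonincreasing, both $y_n$ and $z_n$ are nonincreasing.

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

Different parts of the storage may be read with different frequencies. We separate them by extremal chains of subspaces, in the spirit of the filtrations of Harder and Narasimhan \cite{HN} and Kempf \cite{Kem}.

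For subspaces $P,P'\subseteq V$, define
\[
\nu_\theta(P)=\dim P+M\,\Ex_\theta\dim(E\cap P),\qquad
\rho(P,P')=\dim P-\dim(P\cap P'^\perp),
\]
where $\Ex_\theta$ averages over the queries of index $\theta$. The function $\rho$ is the rank of $\omega$ on $P\times P'$, so it is symmetric. For any fixed subspace $P_0$, the function $f(P)=\dim(P_0\cap P)$ is supermodular, meaning that $f(P+P')+f(P\cap P')\ge f(P)+f(P')$. Hence, $\nu_\theta$ is supermodular, and $\rho$ is submodular in each argument.

For two chains $B_1\subseteq\dots\subseteq B_k$ and $B'_1\subseteq\dots\subseteq B'_k$, define their score as
\begin{equation}\label{eq:score}
\sum_{i=1}^k i\,\big[\nu_\theta(B_i)+\nu_\theta(B'_i)\big]-\sum_{i,j=1}^k\rho(B_i,B'_j).
\end{equation}
Call $P$ \emph{split} if $P=\bigoplus_n(P\cap V_n)$. For split $P$, the value $\nu_\theta(P)$ depends only on the distributions of the individual $E_n$, so we write it as $\nu(P)$. Let $\Gamma_k$ be the maximum score over chains of split subspaces, with $\Gamma_0=0$. Fix maximizing chains $B$ and $B'$. They do not depend on $\theta$.

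\textbf{Claim 1:} For every $\theta$, the score cannot be increased by replacing $B$ with an arbitrary chain, whether split or not.

\begin{proof}
Let $\gr P$ be the direct sum over $n$ of the projections of $P\cap(V_n\oplus\dots\oplus V_N)$ to $V_n$. The map $\gr$ preserves dimensions and inclusions, and fixes split subspaces. For split $P_0$, it follows that $\gr(P_0\cap P)\subseteq P_0\cap\gr P$, so $\dim(P_0\cap P)\le\dim(P_0\cap\gr P)$. Both $E$ and $B_j'^\perp$ are split. Applying $\gr$ to the replacement chain therefore gives a split chain whose score is at least as large, and this score is at most $\Gamma_k$.
\end{proof}

\textbf{Claim 2:} $\sum_{i=1}^k(\dim B_i+\dim B'_i)\ge2k(\dim Y-2L)$.

\begin{proof}
Put $B_{k+1}=V$ and $X_i=Y_\theta\cap B_i$. Replace each $B_i$ by $B_i+X_{i+1}$, and note that $B_i\cap X_{i+1}=X_i$. By supermodularity, the first sum in \eqref{eq:score} increases by at least
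\[
\sum_{i=1}^ki\,\big[\nu_\theta(X_{i+1})-\nu_\theta(X_i)\big]=\sum_{i=1}^k\big[\nu_\theta(Y_\theta)-\nu_\theta(X_i)\big].
\]
By submodularity, the second sum increases by at most
\[
\sum_{i,j=1}^k\big[\rho(X_{i+1},B'_j)-\rho(X_i,B'_j)\big]\le\sum_{j=1}^k\rho(Y_\theta,B'_j).
\]
Claim~1 now gives
\begin{equation}\label{eq:first}
\sum_{i=1}^k\big[\nu_\theta(Y_\theta)-\nu_\theta(Y_\theta\cap B_i)\big]\le\sum_{j=1}^k\rho(Y_\theta,B'_j).
\end{equation}
By \eqref{eq:lin}, the space $(E\cap Y_\theta)/(E\cap Y_\theta\cap B_i)$ maps onto $(Y_\theta+B_i)/(Z+B_i)$. The $i$th term on the left of \eqref{eq:first} is therefore at least
\[
\dim\frac{Z+B_i}{B_i}+M\dim\frac{Y_\theta+B_i}{Z+B_i}.
\]
Since $Y=\sum_\theta Y_\theta$, the average of this expression over $\theta$ is at least
\[
\dim\frac{Y+B_i}{B_i}=\dim Y-\dim(Y\cap B_i).
\]
On the right of \eqref{eq:first}, we have
\[
\rho(Y_\theta,B'_j)\le\rho(Z,B'_j)+2L=\dim B'_j-\dim(Y\cap B'_j)+2L .
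\]
Averaging \eqref{eq:first} over $\theta$ thus gives
\[
k(\dim Y-2L)\le\sum_{i=1}^k\big[\dim B'_i+\dim(Y\cap B_i)-\dim(Y\cap B'_i)\big].
\]
The same inequality holds with $B$ and $B'$ exchanged. Adding the two proves the claim.
\end{proof}

Deleting $B_k$ and $B'_k$ leaves chains of length $k-1$, so
\[
\Gamma_k-\Gamma_{k-1}\le\sum_{j=1}^k\big[\nu(B_k)-\rho(B_k,B'_j)\big]+\sum_{i=1}^k\big[\nu(B'_k)-\rho(B_i,B'_k)\big]+\rho(B_k,B'_k).
\]
If $B_k$ has codimension $e$, then $\nu(B_k)\le\nu(V)-e$ and $\rho(B_k,B'_j)\ge\dim B'_j-e$. The corresponding bounds hold for $B'_k$. Together with Claim~2, they give
\[
\Gamma_k-\Gamma_{k-1}\le2k\big(\nu(V)-\dim Y+2L\big)+\dim V .
\]
This holds for every $k$, so $\Gamma_k\le k^2(\nu(V)-\dim Y+2L)+O(k)$.

For a lower bound, fix $x\in[0,1]$, and take $B_i=B'_i=0$ for $i\le xk$ and $B_i=B'_i=V$ otherwise. These chains have the score $k^2[(1-x^2)\nu(V)-(1-x)^2\dim V]+O(k)$. Letting $k\to\infty$, we obtain
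\[
\dim Y-2L\le x^2\nu(V)+(1-x)^2\dim V .
\]
Substitute $\dim Y=s+ML$, $\dim V=2s$, $\nu(V)=2s+Md$ and $x=\frac{2s}{4s+Md}$. The result is
\[
(M-2)L\le\frac{sMd}{4s+Md},
\]
which is the inequality of the lemma.

\end{document}
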